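# Time-Slicing Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) observed at intervals of length $\Delta$ can be modelled by a dynamic Bayesian network (DBN). The standard argument for CTBNs is that this DBN is *entangled*: it is dense even when the process is sparse. We determine when entanglement survives approximation. For networks of degree $d$ with intensities of order one, there is a phase transition at $\Delta=\Theta(1/d)$. Below it, DBNs with a bounded number of parents come arbitrarily close to the true log-likelihood per variable. Above it, there are CTBNs on $n$ variables for which every DBN with $o(n)$ parents per variable loses $\Omega(n)$ bits per slice. This is an exponential separation between the two representations. We also characterize the structures at risk: a class of bounded-degree graphs admits sparse DBNs at every granularity if and only if it is hyperfinite.

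## 1 Introduction

Many dynamic systems evolve continuously but are recorded at regular intervals. A dynamic Bayesian network (DBN) (Dean & Kanazawa, 1989) describes the passage from one record to the next directly. A continuous time Bayesian network (CTBN) (Nodelman et al., 2002) describes the instantaneous rates from which that passage arises.

Nodelman et al. (2003) argued for the second description as follows. During one slice, influence travels along paths of the network, so the correct DBN has many arcs that the process lacks, and too many parameters to learn. They called this effect *entanglement*; a similar effect is familiar in filtering (Boyen & Koller, 1998). In their experiments, learned DBNs stayed fairly simple for short slices and grew dense for slices comparable to the time scale of the system.

Density of the exact DBN does not settle the matter. Over a fixed time, influence decays faster than exponentially with distance, so one might expect to drop almost all the extra arcs at negligible cost. What matters for learning is how much log-likelihood the *best sparse* DBN loses. To our knowledge, it was not known whether this loss can be substantial.

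In this paper, we answer the question. Let the network have $n$ variables, degree $d$, and intensities between a positive constant and 1.

- **Short slices are safe.** If $\Delta\le c/d$, the loss per variable decays as a power of the number of parents allowed, independently of $n$ (Theorem 3.1). No faster decay is possible (Theorem 3.2).
- **Longer slices give an exponential separation.** There are binary CTBNs with four parents per variable whose slices have entropy below $0.01n$ bits, while every DBN with fewer than $2^{cn}$ parameters has log-loss above $0.49n$ bits (Theorem 4.5).
- **The critical granularity is $\Theta(1/d)$.** A linear number of parents can be necessary as soon as $\Delta\ge C/d$ (Theorem 4.6). It is therefore not enough to slice much more finely than the fastest variable moves.
- **The graphs at risk can be characterized.** They are exactly those that cannot be broken into bounded pieces by deleting a small fraction of the edges (Theorem 5.2).

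The closest earlier results come from statistical mechanics. Local stochastic dynamics preserve the Gibbs property for a short time (Le Ny & Redig, 2002) and can destroy it later (van Enter et al., 2002). Those theorems concern continuity of conditional probabilities, possibly at very unlikely configurations, and give no lower bound on log-loss. Sang and Hsieh (2025) study a related transition in conditional mutual information for noisy quantum states, and Schuch et al. (2008) bound the size of matrix product approximations to quantum evolutions. We credit the tools we borrow where they are used.

## 2 Continuous Time Bayesian Nets and Their Slices

### 2.1 Continuous Time Bayesian Networks

A CTBN has finite-valued variables $X_1,\dots,X_n$ and a directed, possibly cyclic, graph. When its parents have values $\mathbf u$, a variable moves from $a$ to $a'$ with intensity $q_{aa'|\mathbf u}$. The *skeleton* is the graph with directions ignored, and distances are measured in it.

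**Definition 2.1** *For $d\ge2$ and $b>0$, the class $\mathcal C(d,b)$ consists of the CTBNs whose skeleton has maximum degree at most $d$ and whose intensities satisfy $q_{aa'|\mathbf u}\ge b$ and $\sum_{a'\ne a}q_{aa'|\mathbf u}\le1$.*

The upper bound only fixes the unit of time. In this class a variable has at most $2/b$ values.

The process can be generated by giving each variable an independent Poisson clock of rate 1. Each ring carries an independent random mark, which moves the variable to $a'$ with probability $q_{aa'|\mathbf u}$.

### 2.2 Approximating a Slice

Fix an initial state $x$ and let $Y$ be the state at time $\Delta$. Logarithms are to base 2, $H$ is entropy, and $h$ is the binary entropy function.

**Definition 2.2** *A* DBN *consists of an order on the variables and a transition model*
$$B(x,y)=\prod_i\theta_i(y_i\mid x_{U_i},y_{U_i'}),$$
*where the* intra-slice parents $U'_i$ *precede $i$. Its* in-degree *is $\max_i(|U_i|+|U'_i|)$. Its* loss *at $x$ is $\mathbb E[-\log B(x,Y)]$, and its* excess *at $x$ is the loss minus $H(Y)$.*

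A table with $k$ parents has at least $2^k$ parameters. The excess is a relative entropy, and by the chain rule it equals
$$\sum_i\mathbb E\,\mathrm{KL}\big(P(Y_i\mid Y_{<i})\,\big\|\,\theta_i\big).\tag{1}$$

We use two standard facts. First, in a graph of maximum degree $d$, at most $(ed)^s$ connected sets of $s$ vertices contain a given vertex (Borgs et al., 2013). Second, consider two jump processes started at $x$, with intensities $q$ and $q'$. The relative entropy of their trajectories is the expected time integral of
$$\sum\big(q\log(q/q')+(q'-q)\log e\big),\tag{2}$$
summed over the currently available transitions. This bounds the relative entropy of their final states.

## 3 Fine Granularities

### 3.1 Sparse DBNs Suffice

A table in a DBN conditions on some of the final values. Conditioning creates dependence, so bounds on the speed of influence are not enough. We use the exchange argument of disagreement percolation (van den Berg, 1993), applied to posteriors over clocks and averaged over the evidence.

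**Theorem 3.1** *Consider a CTBN in $\mathcal C(d,b)$ with $\rho=6d\Delta/b\le1/2$. Let $\ell\ge0$ be an integer and $\tau=\rho^{\ell+1}$. For every order of the variables, there is a DBN of in-degree at most $2d^{\ell+2}$ whose excess at every $x$ is at most*
$$2n\tau\log\frac{2e}{b\tau}.$$

**Proof.** Fix $x$ and a variable $i$. Let $W$ be the set of its predecessors and $\Lambda$ the ball of radius $\ell$ around it. The *truncated process* has the clocks outside $\Lambda$ switched off. Let $\theta$ be the conditional law, in that process, of the final value of $i$ given the final values on $W\cap\Lambda$. It depends on $x$ only within distance $\ell+1$ of $i$, so it has at most $2d^{\ell+2}$ parents.

Draw the marked clocks $\omega$ of the true process, and let $y$ be the resulting values on $W$. Given $y$, independently draw marked clocks $\omega'$ of the truncated process, conditioned to produce $y$ on $W\cap\Lambda$. Call a variable *active* if it rings in $\omega$ or in $\omega'$. Let $S$ be the connected component of $i$ among the active variables, empty if $i$ is inactive.

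*The exchange.* On the event $S=S_0$, the outside neighbors $\partial S_0$ never move, so $S_0$ and its complement evolve without affecting each other. Suppose $S_0\subseteq\Lambda$, and exchange $\omega$ and $\omega'$ on $S_0$. This preserves the prior, the evidence and the event $S=S_0$. It also exchanges the two final values of $i$. Hence
$$\mathrm{TV}\big(P(Y_i\mid Y_W=y),\theta\big)\le P(S\not\subseteq\Lambda\mid y).\tag{3}$$

*The size of $S$.* Fix a connected $S_0\ni i$ of size $s$, and condition on $\omega$. Let $A$ be the set of variables in $S_0$ that ring in $\omega$. Let $A_0\subseteq A$ be the set of $v\in S_0\cap W\cap\Lambda$ with $y_v\ne x_v$.

For $S=S_0$ to hold, $\omega'$ must be silent on $\partial S_0$ and ring everywhere on $S_0\setminus A$. Given silence on $\partial S_0$, only the evidence inside $S_0$ bears on the clocks in $S_0$. That evidence has probability at least $(b\Delta)^{|A_0|}e^{-\Delta s}$, because it results if each variable of $A_0$ rings once and moves directly to its final value, and nothing else in $S_0$ rings. The probability of the evidence together with rings on $S_0\setminus A$ is at most $\Delta^{|A_0|+s-|A|}$.

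The posterior probability in question is therefore at most $\Delta^{s-|A|}(e^\Delta/b)^s$. A given set $A$ has probability at most $\Delta^{|A|}$. Summing over $A$,
$$P(S=S_0)\le(2e^\Delta\Delta/b)^s .$$
If $S\not\subseteq\Lambda$ then $|S|\ge\ell+2$. Since $\Delta\le1/24$, we have $2e^{1+\Delta}<6$, and so
$$P(S\not\subseteq\Lambda)\le\sum_{s\ge\ell+2}\rho^s\le\tau .$$

*Relative entropy.* Let $\theta_i$ be the mixture of $\theta$, with weight $1-\tau$, and the uniform law, with weight $\tau$. Its entries are at least $b\tau/2$. By (3), its expected total variation distance from the true conditional is at most $2\tau$. For probabilities $p>p'$ we have $p\log(p/p')\le(p-p')\log(e/p')$. Each term of (1) is thus at most $2\tau\log(2e/(b\tau))$. ∎

Up to a logarithmic factor, the excess per variable with $k$ parents is $O(k^{-\log(1/\rho)/\log d})$.

### 3.2 The Power Law Is Necessary

This rate has the right form even when the skeleton is a tree.

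**Theorem 3.2** *There are constants $c,C>0$ and arbitrarily large acyclic CTBNs in $\mathcal C(3,1/6)$ with the following property. If $0<\Delta\le1/2$ and $2\le k\le c\sqrt n$, every DBN of in-degree $k$ has excess at least $n\,k^{-C\log(1/\Delta)}$ on average over a stationary initial state.*

**Proof.** Take a complete binary tree, and put a variable with values in $\{-1,0,1\}$ on each vertex and each edge. At rate $1/2$, each variable is redrawn uniformly. In addition, at rate $1/2$, each edge is set to the product of its two endpoints.

The *chain* of a pair of leaves consists of the two leaves and the edges on the path between them. Let $\ell$ be least with $2^\ell>4(k+1)^2+1$. The tree has at least $n/2^{\ell+2}$ disjoint bottom subtrees with $2^\ell$ leaves, each containing fewer than $2^{\ell+2}$ variables.

A variable and its intra-slice parents include at most $\binom{k+1}2$ pairs of leaves. By the choice of $\ell$, each subtree therefore has a chain whose last member $i$, in the DBN order, lacks some other member $j$ as an intra-slice parent. We bound the term of (1) for this $i$.

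Let $Z$ consist of the vertices of the path and all edges incident to them, so $|Z|=O(\ell)$. Let $E$ be the event that the initial state vanishes on $Z$, and that $Y$ vanishes on those members of $Z$ that are off the chain and precede $i$. Put
$$g=\mathbf 1_E\prod_{v\in\text{chain},\,v\ne i}Y_v .$$
This is a function of the initial state and $Y_{<i}$.

*The variable $Y_i$ correlates with $g$.* The initial state vanishes on $Z$ with probability at least $6^{-|Z|}$, since it does so if the most recent ring of each member was a redraw to 0. Condition on such a state, on the ring times, and on which redraws give 0. Then $gY_i$ is zero or a monomial in independent fair signs, so its mean is 0 or 1. It equals 1 if the only rings in $Z$ are the following:

1. in the first third of the slice, each path vertex is redrawn to a nonzero value;
2. in the second third, each path edge takes the product of its endpoints;
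3. in the last third, each inner path vertex is redrawn to 0.

Hence $\mathbb E[gY_i]\ge\Delta^{O(\ell)}$.

*No function of its parents does.* Negating a vertex together with its incident edges is a symmetry of the dynamics. For a path vertex, it negates exactly two consecutive members of the chain. Some composition of these symmetries therefore negates $i$ and $j$ and no other member. It fixes every initial state that vanishes on $Z$, and it preserves $E$. On $E$ it negates $g$ and changes no parent of $i$. So $\mathbb E[gf]=0$ for every function $f$ of the parents of $i$.

Take $f$ to be the mean of $\theta_i$. We obtain $\mathbb E\big|\mathbb E[Y_i\mid X(0),Y_{<i}]-f\big|\ge\Delta^{O(\ell)}$. By Pinsker's inequality, the term of (1) for $i$ is at least $\Delta^{O(\ell)}$. Sum over the subtrees and use $\ell=O(\log k)$. ∎

For these networks and any small fixed $\Delta$, the two theorems show that the in-degree needed to bring the total excess below one bit is $n^{\Theta(1/\log(1/\Delta))}$.

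## 4 Entanglement

We now show that for longer slices the excess per variable need not decay at all until the in-degree is linear in $n$.

### 4.1 Decoys and Wirings

Our method is to find a distribution that agrees with the slice on all small sets of variables but has much more entropy.

**Lemma 4.1** *Suppose that $\tilde Y$ has the same marginal as $Y$ on every set of $k+1$ variables. Then every DBN with at most $k$ intra-slice parents per variable has loss at least $H(\tilde Y)$ at $x$.*

**Proof.** Each $-\log\theta_i$ depends on at most $k+1$ final values. So the loss equals $\mathbb E[-\log B(x,\tilde Y)]$, which is at least $H(\tilde Y)$. ∎

We call $\tilde Y$ a *decoy*. The lemma allows arbitrary dependence on $x$. It also applies to any model whose log-probability is a sum of terms in $k+1$ variables, such as a conditional Markov network.

Our decoys rest on the known fact that sparse parities on an expander are independent in large groups (Sipser & Spielman, 1996; Mossel et al., 2006).

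**Definition 4.2** *A $(D,\kappa)$-*wiring *consists of a set $J$ of* sources *and a set $I$ of* counters*, each attached to three distinct sources. Every source has at most $D$ counters. Every set $S$ of at most $\kappa$ counters has at least $|S|/2$* private *sources, attached to exactly one member of $S$.*

**Lemma 4.3** *For every integer $L\ge1$ there is $\delta>0$ such that, for all large $m$, there is a $(100L,\delta m)$-wiring with $m$ sources and between $Lm$ and $2Lm$ counters.*

**Proof.** Let each of $2Lm$ counters choose three sources independently and uniformly. With $t=\lfloor7s/4\rfloor$, the probability that some $s$ counters use at most $t$ sources is at most
$$\binom{2Lm}{s}\binom mt\Big(\frac tm\Big)^{3s}\le\big(C_L(s/m)^{1/4}\big)^s .$$
For small $\delta$, the sum over $s\le\delta m$ tends to 0. If $3s$ choices hit at least $7s/4$ sources, then at least $s/2$ sources are hit exactly once.

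Delete each counter that repeats a source, or that has a source chosen at least $100L$ times by other counters. By Markov's inequality, a counter is deleted with probability at most $0.18+o(1)$. With probability at least $1/2$, at least half the counters remain. ∎

Only some of the sources will be usable, so we need a version that tolerates random failures. For $F\subseteq J$, let $A_F$ be the $I\times F$ incidence matrix over $\mathbb F_2$.

**Lemma 4.4** *For all $D,\Gamma,\varepsilon>0$ there is $\varepsilon_0>0$ with the following property. Let $F$ be a random set of sources in a $(D,\kappa)$-wiring. Suppose that the events $\{j\notin F\}$ have probability at most $\varepsilon_0$ and a dependency graph of degree less than $\Gamma$. Then there is a subspace $E_F\subseteq\mathbb F_2^I$, determined by $F$, such that:*

1. *for each $F$, a uniform $u\in E_F$ and the vector $A_F\xi$, with $\xi$ uniform, have the same marginal on any $\kappa$ coordinates;*
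2. *$\mathbb E\dim E_F\ge(1-\varepsilon)|I|$.*

**Proof.** Call a set of at most $\kappa$ counters a *relation* if its rows in $A_F$ sum to zero. Let $E_F$ be the annihilator of all relations. On any $\kappa$ coordinates, the projections of $E_F$ and of the column space of $A_F$ have the same annihilator, namely the relations supported there. This proves the first claim.

Every relation is a disjoint union of minimal nonempty ones. The codimension of $E_F$ is thus at most the number of counters that lie in a minimal relation. A minimal relation of size $s$ is connected through shared sources, and all its private sources lie outside $F$. Among these we can find at least $s/(2\Gamma)$ whose failures are independent. A given counter therefore lies in a minimal relation with probability at most $\sum_{s\ge1}(3eD)^s\varepsilon_0^{s/(2\Gamma)}$. This is at most $\varepsilon$ for small $\varepsilon_0$. ∎

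Note that $u_i=0$ whenever counter $i$ has no source in $F$.

### 4.2 An Exponential Separation

In the network below, sources flip at random and each counter counts the flips of its sources modulo 4. The ends of a slice show whether a source flipped an odd or even number of times. The next binary digit of that number is visible only through the counters.

**Theorem 4.5** *For every $\varepsilon>0$ and $\lambda\ge1$ there are $d,b,c,\Delta_0>0$ and arbitrarily large binary CTBNs in $\mathcal C(d,b)$, with at most four parents per variable, such that for all $\Delta\in[\Delta_0,\lambda\Delta_0]$ and all $x$:*

1. *$H(Y)\le\varepsilon n$;*
2. *every DBN with at most $cn$ intra-slice parents per variable has loss at least $(1/2-\varepsilon)n$.*

**Proof.** We use unnormalized rates and a slice length $t\in[T,\lambda T]$, and rescale time at the end. Take the wiring of Lemma 4.3 with $L=\lceil4/\varepsilon\rceil$.

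*The network.* Each source is a bit, redrawn by a fair coin at rate 1. Each counter is a pair of bits $(\alpha,\beta)$, with $00,01,11,10$ standing for $0,1,2,3$. Let $z$ be the sum modulo 2 of its three sources. Each counter bit has a *fast* clock of rate $R\ge1$, and when it rings the bit applies its part of the rule
$$\alpha\leftarrow\beta\ \text{ if }z=0,\qquad\beta\leftarrow1-\alpha\ \text{ if }z=1.\tag{4}$$
Thus the counter rests when its parity equals $z$, and otherwise advances by one.

Every variable also has a *noise* clock of rate $\eta$. A noise ring flips the variable with a probability in $[1/2,1]$, which may depend arbitrarily on the variable and its parents. There are $n=m+2|I|$ variables. After division by $R+\eta$, the intensities satisfy Definition 2.1 with $b=\eta/(2R+2\eta)$.

*Regular variables.* Call $v$ *regular* if the clocks within distance 2 of $v$ satisfy the following on $[0,t]$:

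- no noise clock rings;
- the source rings and the endpoints $0,t$ are pairwise at least $w$ apart;
- every fast clock rings in every interval of length $w/3$.

Let $f_j$ be the number of flips of source $j$. If a bit or a source of counter $i$ is regular, then the counter responds to every change of $z$ before the next one. Its final value is then
$$c_i^*+\sum_{j\text{ attached to }i}f_j\pmod4.\tag{5}$$
Here $c_i^*$ is its initial value, plus one if its parity initially differs from $z$.

*Free sources.* Divide the coins of a source into consecutive triples. Its *pivot* is the middle coin of the first triple whose outer coins agree. Call the source *free* if it is regular and has a pivot, and let $F$ be the set of free sources. Complementing the pivot of a free source changes $f_j$ by 2 and leaves its final value unchanged.

The events $\{j\notin F\}$ have a dependency graph whose degree is bounded in terms of $L$. Take $\varepsilon_0$ from Lemma 4.4, small enough also that $h(\varepsilon_0)+\varepsilon_0\le\varepsilon/2$. Choose $T$ large, then $w$ small, then $R$ large, then $\eta$ small. Each variable is then regular, and each source free, with probability at least $1-\varepsilon_0$.

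*The entropy of $Y$.* By (5), $Y$ is determined by the residues $f_j\bmod4$, the set of irregular variables, and the final values of those variables. Hence
$$H(Y)\le2m+n\big(h(\varepsilon_0)+\varepsilon_0\big)\le\varepsilon n .$$

*The decoy.* For $u\in\mathbb F_2^I$, let $Y\oplus u$ be $Y$ with 2 added to each counter $i$ that has $u_i=1$. Draw independent fair bits $\xi_j$, and complement the pivot of each free source with $\xi_j=1$. Neither $F$ nor the locations of the pivots depend on middle coins, so this operation preserves the law of the process.

A counter with a free source obeys (5) both before and after the operation. A counter with no free source is unaffected. The new final state is therefore $Y\oplus A_F\xi$, which consequently has the same law as $Y$.

Let $\tilde Y=Y\oplus u$ with $u$ uniform in $E_F$. Given all the clocks and marks, Lemma 4.4 shows that $\tilde Y$ and $Y\oplus A_F\xi$ agree in law on any $\delta m$ variables. So $\tilde Y$ is a decoy. Under the same conditioning its entropy is $\dim E_F$, and hence
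$$H(\tilde Y)\ge(1-\varepsilon)|I|\ge(1/2-\varepsilon)n .$$
Since $n\le(4L+1)m$, Lemma 4.1 completes the proof. ∎

These CTBNs have $O(n)$ parameters, and a tabular DBN needs $2^{\Omega(n)}$ parameters to escape the bound. The intensities need no exact tuning. Because the noise probabilities are arbitrary, the theorem holds throughout a full-dimensional box of parameters whose side does not depend on $n$.

### 4.3 The Critical Granularity

In Theorem 4.5, variables move many times per slice. We now show that entanglement can occur when each variable is unlikely to move even once. This matches Theorem 3.1 up to a constant factor in $\Delta$.

**Theorem 4.6** *There are absolute constants $b,c,C>0$ with the following property. Whenever $C/d\le\Delta\le1$, there are arbitrarily large CTBNs in $\mathcal C(d,b)$, with at most four values per variable, for which every DBN with at most $cn\Delta$ intra-slice parents per variable has excess at least $cn\Delta$ at every $x$.*

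A slice contains at most $n\Delta$ transitions on average, so the DBN loses a constant number of bits per transition.

We will replace each variable by the sum of many slow ones. Such a sum leaves a record of how often it moved, which would expose $f_j$. We therefore first move the hidden information into the *order* of the steps.

**Proof.** *Step 1: every ring is a step.* Take the network of Theorem 4.5 with $t=T$ and a small absolute $\varepsilon$, and let $n_0$ be its number of variables. Modify it as follows.

- A source has a position in $\{0,1,2\}$ and shows the bit 1 only at position 2. When its clock rings, it moves from 0 or 2 to 1, and from 1 to 0 or 2 by a fair coin.
- A counter bit has a position in $\{0,1,2,3\}$ and shows 1 at positions 2 and 3. When its clock rings, it computes the bit that (4) would give it. It moves up from 0 and down from 3. From 1 or 2, it moves up if that bit is 1 and down otherwise.
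- A noise ring adds a uniformly random nonzero residue to the position, modulo 3 or 4.

Without noise, a shown counter bit changes only when (4) requires it, and then within two rings. So (5) still holds, with $f_j$ counting flips of the shown bit.

Call a source free if it is regular and rings at least three times, and let its pivot be the first coin it uses. Complementing the pivot exchanges the excursions $1,0,1$ and $1,2,1$, and again changes $f_j$ by 2. We choose the constants in the same order as before.

*Step 2: tallies.* Let the *tally* $V_v$ be the multiset of increments made by $v$, and let $N_v=|V_v|$ be its number of rings. Complementing a pivot leaves the tally of that source unchanged.

If $v$ has no noise ring, its numbers of up and down steps have sum $N_v$ and difference equal to its net displacement. Its final position is determined by its shown bit and the parity of $N_v$. So, given $N_v$, the tally and the final shown bit determine each other. We may therefore define $\tilde V=V\oplus u$ as before, and it has the same marginals as $V$ on any $\delta m$ variables. Both $V$ and $\tilde V$ determine $N=(N_v)$, and
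$$H(\tilde V\mid N)\ge(1/2-\varepsilon)n_0 .$$

Given $N$, we can describe $V$ by the description used in Theorem 4.5, one flag for each irregular variable, and $2N_v$ further bits for each $v$ that has a noise ring. The expected cost of the last item, per variable, tends to 0 with $\eta$. For suitable constants, therefore,
$$H(\tilde V)-H(V)\ge n_0/3.\tag{6}$$

*Step 3: clouds.* Let $M=\lceil M_0/\Delta\rceil$, where $M_0\ge T(R+\eta)$ is a large constant. Replace each $v$ by a *cloud* of $M$ variables with values modulo 3 or 4, whose sum is the position of $v$. Give each member copies of the clocks of $v$, with rates multiplied by $T/(M\Delta)$. When a member's clock rings, it adds to itself the increment that $v$ would make.

During time $\Delta$, the sums perform the process of Step 1 for time $T$. Exit intensities are at most 1, and all intensities are at least $b=\eta T/(6M_0)$. The degree is $O(M)$, which is at most $d$ for large $C$. The number of variables is $n=Mn_0$.

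Given $V$, the final state $Y$ is obtained by assigning each increment to an independent uniform member of its cloud. Obtain $\tilde Y$ from $\tilde V$ in the same way. Any $\delta m$ variables lie in at most $\delta m$ clouds, so $\tilde Y$ is a decoy. Moreover,
$$H(\tilde Y)-H(Y)\ge\big[H(\tilde V)-H(V)\big]+\big[H(\tilde Y\mid\tilde V)-H(Y\mid V)\big]-H(\tilde V\mid\tilde Y).\tag{7}$$

We bound the last two terms cloud by cloud. Say that a *collision* occurs if two increments go to the same member. Given $N_v$, its probability $p$ is at most $N_v^2/M$. Recall that $N_v$ is Poisson, with a mean that does not depend on $M$.

Without a collision, the final state of the cloud reveals the tally. A tally can be described in $O(N_v+1)$ bits, so $H(\tilde V_v\mid\tilde Y_v)\to0$ as $M\to\infty$.

Without a collision, the final state is also uniform on a set of size
$$\frac{M(M-1)\cdots(M-N_v+1)}{\prod_aV_v(a)!},$$
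where $V_v(a)$ counts the increments equal to $a$. The entropies of the cloud given $V_v$ and given $\tilde V_v$ thus differ by at most
$$\Big|\log\frac{\prod_aV_v(a)!}{\prod_a\tilde V_v(a)!}\Big|+h(p)+pN_v\log M .$$
The last two terms tend to 0 in expectation. The first vanishes unless $v$ is a bit of a counter with a free source. In that case the up and down counts differ from each other by at most 3, each changes by at most 1, and regularity gives $N_v\ge T/w$. So the first term is $O(w)$.

For small $w$ and large $M_0$, (6) and (7) give $H(\tilde Y)-H(Y)\ge n_0/4$. Both $n_0$ and $\delta m$ are at least a constant multiple of $n\Delta$. Lemma 4.1 completes the proof. ∎

## 5 Which Structures Entangle

So far we have chosen the graph to suit the lower bound. We now ask which graphs permit such a bound. The answer is a notion from the theory of graph limits (Elek, 2007).

**Definition 5.1** *A class of graphs is* hyperfinite *if for every $\gamma>0$ there is $K$ such that every member with $n$ vertices can be broken into components of size at most $K$ by deleting at most $\gamma n$ edges.*

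Grids of fixed dimension and planar graphs of bounded degree are hyperfinite (Lipton & Tarjan, 1980). Expanders are not. We say that a CTBN is *over* a class $\mathcal G$ if its skeleton is a spanning subgraph of a member of $\mathcal G$.

**Theorem 5.2** *Let $\mathcal G$ be a class of graphs of maximum degree at most $d$.*

1. *If $\mathcal G$ is hyperfinite, then for all $b,\Delta,\varepsilon>0$ there is $k$ such that every CTBN in $\mathcal C(d,b)$ over $\mathcal G$ has, in every order, a DBN of in-degree at most $k$ with excess at most $\varepsilon n$ at every $x$.*
2. *Otherwise, there are $b,\Delta,c>0$ such that for every $k$, some CTBN in $\mathcal C(d,b)$ over $\mathcal G$ has an initial state at which every DBN of in-degree $k$ has excess at least $cn$.*

**Proof of 1.** Delete at most $\gamma n$ edges to leave components of size at most $K$. Let each variable treat its parents across deleted edges as frozen at their initial values. The components now evolve independently, so the resulting transition model is a DBN of in-degree at most $(d+2)K$ in any order. At most $2\gamma n$ variables have altered intensities. By (2), the excess is at most $2\gamma n\Delta\log(e/b)$. Take $\gamma$ small. ∎

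For the converse, we embed a wiring in the graph using short paths. Finding a structure of large girth in a power of an expanding graph is an idea we take from Kun (2013).

**Proof of 2.** Let $\gamma$ be a value for which Definition 5.1 fails. Put $L=10$ and $\kappa=2L(k+1)$. For a large $K$, chosen below, take $G\in\mathcal G$ that cannot be broken up as in the definition.

*An expanding subgraph.* Repeatedly remove a set $S$ of at most $K$ vertices that has fewer than $\gamma|S|/2$ edges to the other remaining vertices. This cuts at most $\gamma n/2$ edges in all. The final graph $G'$ has $m>\gamma n/d$ vertices, since otherwise deleting its edges too would break up $G$. In $G'$, every set $S$ of size at most $K$ has at least $\gamma|S|/2$ boundary edges.

Let $p$ be the symmetric random walk on $G'$ that crosses each incident edge with probability $1/d$ and otherwise stays put. We use Cheeger's inequality for killed chains (Lawler & Sokal, 1988): if every nonempty $S\subseteq\Lambda$ satisfies $\sum_{v\in S,v'\notin S}p(v,v')\ge\Phi|S|$, then the restriction of $p$ to $\Lambda$ has spectral radius at most $1-\Phi^2/2$. Applying it to balls, with $\Phi=\gamma/(2d)$, gives
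$$p^t(v,v)\le\vartheta^t\quad\text{whenever }d^{t+1}\le K,\qquad\vartheta=1-\frac{\gamma^2}{8d^2}.$$
Choose $\ell$, independently of $k$, so that $\sum_{s\ge1}(12L\vartheta^{2\ell})^s\le1/4$. Then take $K=d^{2\ell\kappa+1}$.

*A wiring with short wires.* Put one source and $2L$ counters at each vertex of $G'$. Each counter selects its sources as the endpoints of three independent $\ell$-step walks.

Consider cycles of the attachment graph that pass through $s\le\kappa$ counters, including a given counter at $v$. The case $s=1$ is a repeated source. There are six ordered pairs of walks at each counter, so the expected number of such cycles is at most
$$6^s(2L)^{s-1}p^{2\ell s}(v,v)\le(12L\vartheta^{2\ell})^s .$$
Delete the counters on these cycles. Also delete those with a source chosen at least $100L$ times by other counters. As $p$ is doubly stochastic, each source is chosen $6L$ times on average. A counter is thus deleted with probability at most $0.25+0.18$, and some outcome retains at least $Lm$ counters.

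Any $s\le\kappa$ retained counters span a forest. They therefore touch more than $2s$ sources, of which at least $s$ are private. We have a $(100L,\kappa)$-wiring.

*The network.* The variable at a vertex $v$ of $G'$ is a vector of bits. It holds the source and the counters at $v$, and a *relay* bit for each other source within distance $\ell$. At rate $R$, a relay copies the corresponding bit from a fixed neighbor closer to that source. Sources behave as in Theorem 4.5, and counters follow (4) using the bits at their own vertex. At rate $\eta$, a uniformly random nonzero vector is added to the variable.

The length of these vectors is bounded independently of $k$. Vertices outside $G'$ carry isolated bits. These add the same amount to $H(Y)$ and $H(\tilde Y)$, so we ignore them. Start with all bits zero and run for time $T$.

Define regularity as in Theorem 4.5, with distance $2\ell$ in place of 2 and $w/(\ell+2)$ in place of $w/3$. A counter that sits at a regular vertex, or has a regular source, receives and counts each flip of its sources before the next one occurs. So it obeys (5). Likewise, a relay ends equal to its source if either of them is at a regular vertex.

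Pivots and the decoy now work exactly as before, with constants $\Gamma,\varepsilon_0,T,w,R,\eta$ that depend only on $d$ and $\gamma$. Any $k+1$ variables contain at most $\kappa$ counters. For small $\varepsilon_0$ we obtain $H(Y)\le3m$ and $H(\tilde Y)\ge0.9Lm=9m$. By Lemma 4.1, the excess is at least $6m\ge6\gamma n/d$. Rescaling time gives $b$ and $\Delta$ independent of $k$. ∎

## 6 Consequences for Learning

Suppose that the graph is unknown and the data are independent pairs $(X(0),X(\Delta))$. The initial state may have any distribution, and excess is averaged over it.

**Corollary 6.1** *Fix $d,b,\Delta,\varepsilon$, and let the data come from a CTBN in $\mathcal C(d,b)$.*

1. *From $O(n\log n)$ pairs one can find, with probability $0.99$, a CTBN with excess at most $\varepsilon n$.*
2. *If $\Delta\le b/(12d)$, or the network is over a fixed hyperfinite class, then from $O(\log n)$ pairs one can find in polynomial time, with probability $0.99$, a DBN with excess at most $\varepsilon n$.*
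3. *For the networks of Theorems 4.5 and 4.6, every tabular DBN with $2^{o(n)}$ parameters has excess $\Omega(n)$, however much data is used to learn it.*

**Proof.** For the first claim, round every intensity down to a fine grid starting at $b$. By (2), a constant mesh costs at most $\varepsilon n/2$. There are $2^{O(n\log n)}$ rounded networks. Each gives every transition probability at least $(\min(1,b\Delta)e^{-\Delta})^n$, so its log-loss on a pair is $O(n)$. By Hoeffding's inequality and a union bound, the rounded network of maximum likelihood succeeds.

For the second, fix any order. Theorems 3.1 and 5.2 give a DBN in that order with constant in-degree $k$ and excess at most $\varepsilon n/3$. At a further cost of $\varepsilon n/3$, its tables can be taken from a fixed finite set of positive tables. Each variable then has $O(n^k)$ candidate tables with parent sets, all of bounded log-loss. Minimize the empirical loss separately for each variable, and apply Hoeffding's inequality again.

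The third claim holds because such a DBN has in-degree $o(n)$. ∎

Nodelman et al. (2003) observed that intra-slice arcs complicate DBN learning through the acyclicity constraint. Below the critical granularity this difficulty disappears, since every order is adequate.

## 7 Discussion and Conclusions

We have shown that entanglement is a threshold phenomenon. When the neighborhood of a variable rarely contains a transition during one slice, a sparse DBN is a good substitute for a CTBN and is easy to learn. Once it contains a sufficiently large constant number of transitions, the DBN may need exponentially many parameters. On hyperfinite graphs a bounded number of parents always suffices for a small loss per variable, and on every other bounded-degree class it can fail.

Our lower bounds allow a DBN to depend on the entire previous slice. The obstruction thus lies among the final values, which share information about transitions that the slice does not show. This is why bounds on the speed of influence do not detect it.

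Several questions remain. We have located the worst-case threshold only up to a constant factor, and Theorem 3.1 requires intensities bounded away from zero. The lower bounds do not cover DBNs with hidden variables, such as unobserved intermediate slices. Nor do they cover compactly described conditional distributions that depend on linearly many final values. Finally, the estimator in the first part of Corollary 6.1 is not computationally efficient, and we have not determined whether it can be made so for arbitrary CTBNs above the threshold.
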